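# A Short Proof of the Formula for the Best Rank-1 Approximation Ratio of a Real $2\times n_1\times n_2$ Tensor Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $n_1\le n_2$. We give a short, self-contained proof that the best rank-1 approximation ratio of the real $2\times n_1\times n_2$ tensor space is $1/\sqrt{2n_1-1}$ if $n_1=n_2$ is odd, and $1/\sqrt{2n_1}$ otherwise. This is the main theorem of Kong and Meng with one necessary correction: their value for odd $n_1<n_2$ is wrong, an error first pointed out by Li, Nakatsukasa, Soma and Uschmajew. The lower bound follows from Parseval's identity and a sign change of a determinant. The upper bound follows from one construction for all $n_1\le n_2$. No matrix factorization is used. The proof also determines the maximal orthogonal rank of these spaces. It extends to give the lower bound $1/\sqrt{l(n-1)+1}$ for the ratio of the $l\times n\times n$ tensor space, over the real field for odd $n$ and over the complex field for every $n$.

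**Key words:** *best rank-1 approximation ratio, spectral norm, orthogonal rank, matrix pencil*

**Mathematics Subject Classification:** *15A60; 15A69*

## 1 Introduction

The quotient of the spectral norm and the Frobenius norm measures how well a tensor can be approximated by a rank-1 tensor. Qi [7] called the least value of this quotient on a tensor space its best rank-1 approximation ratio. He showed that it controls the convergence of the greedy rank-1 update algorithm. Exact values are known only for special formats. Kühn and Peetre [5] found them for the real third order spaces with dimensions at most $4$, apart from $3\times3\times3$ (see the account in [6, Section 2]). That case was settled by Agrachev, Kozhasov and Uschmajew [1].

Kong and Meng [4, Theorems 3.7 and 3.11] treated the real $2\times n_1\times n_2$ spaces with $n_1\le n_2$. They stated that the ratio is $1/\sqrt{2n_1}$ for even $n_1$ and $1/\sqrt{2n_1-1}$ for odd $n_1$. Li, Nakatsukasa, Soma and Uschmajew [6, Section 2, footnote 1] observed that the second value can fail when $n_1<n_2$. In fact it always fails there, and the true value $1/\sqrt{2n_1}$ follows from their results on orthogonal tensors and the Hurwitz problem. The correct formula for the ratio is therefore $1/\sqrt d$, where

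$$
d=d(n_1,n_2)=\begin{cases}2n_1-1,&\text{if } n_1=n_2 \text{ is odd},\\ 2n_1,&\text{otherwise}.\end{cases}\tag{1.1}
$$

The hard part is the lower bound when $n_1=n_2$ is odd. Kong and Meng first use singular value decompositions to settle the case where one of the two slices $\mathbf A_1,\mathbf A_2$ is singular. In the remaining case they isolate a real eigenvalue of $\mathbf A_1^{-1}\mathbf A_2$ by a similarity and make both slices block triangular with two QR factorizations. They then apply their result on orthogonal rank for even size, and convert the resulting rank bound into a bound on the ratio. The same triangularization is used in [1, Section 3.2]. We know of no other published proof for general odd size.

In this paper we observe that the remaining case is unnecessary. A rotation in the mode of dimension two always makes one slice singular, and then one of the $2n_1$ terms in Parseval's identity can be made zero. For the upper bound, we cut an extremal tensor for every format out of a block rotation matrix, and its norms can be read off directly. The contribution is the proof, not the formula. Table 1.1 lists the earlier arguments, and Table 1.2 lists what is proved here.

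**Table 1.1** Earlier proofs for the real $2\times n_1\times n_2$ spaces, $n_1\le n_2$

| case | ratio | method |
|---|---|---|
| $n_1$ even | $1/\sqrt{2n_1}$ | fibers and a block diagonal tensor [4] |
| $n_1$ odd, $n_1<n_2$ | $1/\sqrt{2n_1}$ | orthogonal tensors and the Hurwitz problem [6] |
| $n_1=n_2$ odd | $1/\sqrt{2n_1-1}$ | block triangularization and orthogonal rank [4] |

**Table 1.2** Results proved in this paper

| tensor spaces | ratio | maximal orthogonal rank |
|---|---|---|
| real $2\times n_1\times n_2$, $n_1\le n_2$ | $=1/\sqrt d$ | $=d$ |
| real $l\times n\times n$, $n$ odd | $\ge 1/\sqrt{l(n-1)+1}$ | $\le l(n-1)+1$ |
| complex $l\times n\times n$ | $\ge 1/\sqrt{l(n-1)+1}$ | $\le l(n-1)+1$ |

Several ingredients come from earlier work. The expansion into fibers is the usual proof of Qi's general lower bound; see [4, Theorem 3.3] and [6, Section 2.1]. The block rotation tensor is the one used in [4] for even $n_1$, and subtensors of such tensors appear in [6, Proposition 3.3]. It is classical that a real pencil of odd size contains a singular matrix. This fact underlies the real eigenvalue in [4], and it is applied to the ordinary tensor rank in [8, Theorem 4.5].

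Our notation follows [4]. Tensors are underlined, and matrices and vectors are bold. The space $\mathbb F^l\otimes\mathbb F^{n_1}\otimes\mathbb F^{n_2}$, for $\mathbb F=\mathbb R$ or $\mathbb C$, is written $\mathbb V_{\mathbb F}(3;l,n_1,n_2)$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_k$ is the $k$th standard basis vector.

Section 2 contains the definitions. Section 3 proves the formula. Section 4 carries the lower bound over to more slices and to the complex field, and Section 5 concludes. No proof below relies on a cited result.

## 2 Preliminaries

The field is real until Section 4. The space $\mathbb V=\mathbb V_{\mathbb R}(3;l,n_1,n_2)$ carries the inner product $\langle\underline A,\underline B\rangle=\sum a_{ijk}b_{ijk}$ and the associated Frobenius norm $\|\cdot\|_F$. The *spectral norm* of $\underline A$ and the *best rank-1 approximation ratio* of $\mathbb V$ are

$$
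\sigma(\underline A)=\max_{\|\mathbf x\|=\|\mathbf y\|=\|\mathbf z\|=1}|\langle\underline A,\mathbf x\otimes\mathbf y\otimes\mathbf z\rangle|,
\qquad
\mathrm{App}(\mathbb V)=\min_{\underline A\ne\underline 0}\frac{\sigma(\underline A)}{\|\underline A\|_F}.
$$

We write $\underline A=[\mathbf A_1|\cdots|\mathbf A_l]$, where the *slice* $\mathbf A_i$ is the $n_2\times n_1$ matrix with $(k,j)$ entry $a_{ijk}$. For $\mathbf x\in\mathbb R^l$ put $\mathbf A(\mathbf x)=x_1\mathbf A_1+\cdots+x_l\mathbf A_l$. Then

$$
\langle\underline A,\mathbf x\otimes\mathbf y\otimes\mathbf z\rangle=\mathbf z^T\mathbf A(\mathbf x)\mathbf y,\tag{2.1}
$$

and maximizing over $\mathbf z$ gives

$$
\sigma(\underline A)=\max_{\|\mathbf x\|=\|\mathbf y\|=1}\|\mathbf A(\mathbf x)\mathbf y\|.\tag{2.2}
$$

The next notion [3, 4] is not needed for the main theorem. It appears only in Corollary 3.4 and Section 4.

**Definition 2.1.** The *orthogonal rank* of a tensor is the least number of pairwise orthogonal rank-1 tensors that sum to it. Its largest value on a tensor space is the *maximal orthogonal rank* of that space.

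## 3 Determining the Best Rank-1 Approximation Ratio of a Real Tensor Space with Two Slices

Throughout this section, $1\le n_1\le n_2$ and $d$ is given by (1.1). The first subsection proves the lower bound, and the second shows that it is attained.

### 3.1 The lower bound

**Lemma 3.1.** *Every $\underline A\in\mathbb V_{\mathbb R}(3;2,n_1,n_2)$ satisfies $\|\underline A\|_F^2\le d\,\sigma(\underline A)^2$.*

*Proof.* Let $\mathbf x_1,\mathbf x_2$ and $\mathbf y_1,\dots,\mathbf y_{n_1}$ be any orthonormal bases of $\mathbb R^2$ and $\mathbb R^{n_1}$. By (2.1), Parseval's identity for the orthonormal basis $\{\mathbf x_i\otimes\mathbf y_j\otimes\mathbf e_k\}$ reads

$$
\|\underline A\|_F^2=\sum_{i=1}^{2}\sum_{j=1}^{n_1}\|\mathbf A(\mathbf x_i)\mathbf y_j\|^2.\tag{3.1}
$$

By (2.2), each of the $2n_1$ terms is at most $\sigma(\underline A)^2$. This proves the lemma when $d=2n_1$.

If $n_1=n_2$ is odd, then $\det\mathbf A(-\mathbf x)=-\det\mathbf A(\mathbf x)$. By the intermediate value theorem, $\det\mathbf A(\mathbf x)$ vanishes at some point of the unit circle. Choose the bases so that $\mathbf x_1$ is this point and $\mathbf y_1\in\ker\mathbf A(\mathbf x_1)$. Then one term of (3.1) is zero, and only $2n_1-1$ terms remain. $\square$

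### 3.2 The exact value of the ratio

**Theorem 3.2.** *If $1\le n_1\le n_2$, then*

$$
\mathrm{App}(\mathbb V_{\mathbb R}(3;2,n_1,n_2))=\begin{cases}\dfrac1{\sqrt{2n_1-1}},&\text{if } n_1=n_2\text{ is odd},\\[3mm] \dfrac1{\sqrt{2n_1}},&\text{otherwise}.\end{cases}
$$

*Proof.* By Lemma 3.1, it suffices to find $\underline B$ with $\sigma(\underline B)\le1$ and $\|\underline B\|_F^2=d$. Take an even $N\ge n_2$. Let $\mathbf I$ be the $N\times N$ identity matrix, and let

$$
\mathbf J=\mathrm{diag}\left(\begin{bmatrix}0&-1\\1&0\end{bmatrix},\dots,\begin{bmatrix}0&-1\\1&0\end{bmatrix}\right)\in\mathbb R^{N\times N}.
$$

Let $\underline B=[\mathbf B_1|\mathbf B_2]$, where $\mathbf B_1$ and $\mathbf B_2$ are the upper left $n_2\times n_1$ submatrices of $\mathbf I$ and $\mathbf J$.

For a unit vector $\mathbf x$, the matrix $x_1\mathbf I+x_2\mathbf J$ is a direct sum of plane rotations, so it is orthogonal. Its submatrix $\mathbf B(\mathbf x)$ therefore satisfies $\|\mathbf B(\mathbf x)\mathbf y\|\le\|\mathbf y\|$, and (2.2) gives $\sigma(\underline B)\le1$.

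The first $n_1$ columns of $\mathbf I$ and $\mathbf J$ together contain $2n_1$ nonzero entries, all equal to $\pm1$. These lie in the first $n_1$ rows, except that for odd $n_1$ one entry of $\mathbf J$ lies in row $n_1+1$. That entry is cut off exactly when $n_2=n_1$. Hence $\|\underline B\|_F^2=d$. $\square$

This completes the proof of the main result. The following example shows concretely why the statement in [4] has to be corrected.

**Example 3.3.** For $n_1=3$ and $n_2=4$ the construction gives

$$
\mathbf B(\mathbf x)=\begin{bmatrix}x_1&-x_2&0\\x_2&x_1&0\\0&0&x_1\\0&0&x_2\end{bmatrix}.
$$

The columns are orthonormal whenever $\|\mathbf x\|=1$. Thus $\sigma(\underline B)/\|\underline B\|_F=1/\sqrt6$, which is below the value $1/\sqrt5$ stated in [4, Theorem 3.11]. Deleting the last row leaves an extremal $2\times3\times3$ tensor, with quotient $1/\sqrt5$. Both values agree with those of Kühn and Peetre [5].

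The results of [4] on the orthogonal rank of these spaces, with the same correction, now follow as a by-product.

**Corollary 3.4.** *If $1\le n_1\le n_2$, then $\mathbb V_{\mathbb R}(3;2,n_1,n_2)$ has maximal orthogonal rank $d$.*

*Proof.* Expanding $\underline A$ in the basis chosen in the proof of Lemma 3.1 gives

$$
\underline A=\sum_{i=1}^2\sum_{j=1}^{n_1}\mathbf x_i\otimes\mathbf y_j\otimes\mathbf A(\mathbf x_i)\mathbf y_j .
$$

The terms are pairwise orthogonal, and at most $d$ of them are nonzero. So $\underline A$ has orthogonal rank at most $d$.

Conversely, suppose that the tensor in the proof of Theorem 3.2 is written as $\underline B=\sum_{s=1}^r c_s\underline U_s$ with orthonormal rank-1 tensors $\underline U_s$. Then $|c_s|=|\langle\underline B,\underline U_s\rangle|\le\sigma(\underline B)\le1$, so $d=\sum_s c_s^2\le r$. $\square$

## 4 Bounding the Best Rank-1 Approximation Ratio of a Real or Complex $l\times n\times n$ Tensor Space

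The argument of Lemma 3.1 can be repeated when there are more slices, and over the complex field it needs no parity assumption. For complex tensors we take $\langle\underline A,\underline B\rangle=\sum a_{ijk}\overline{b_{ijk}}$ and allow complex vectors in the definitions of Section 2. Then (2.1) becomes

$$
\langle\underline A,\overline{\mathbf x}\otimes\overline{\mathbf y}\otimes\mathbf z\rangle=\mathbf z^*\mathbf A(\mathbf x)\mathbf y,
$$

and (2.2) is unchanged.

**Theorem 4.1.** *Let $l,n\ge1$. Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and $n$ is odd. Then every $\underline A\in\mathbb V_{\mathbb F}(3;l,n,n)$ has orthogonal rank at most $l(n-1)+1$, and*

$$
\mathrm{App}(\mathbb V_{\mathbb F}(3;l,n,n))\ge\frac1{\sqrt{l(n-1)+1}}.
$$

*Proof.* Every two-dimensional subspace of $\mathbb F^l$ contains a unit vector $\mathbf x$ with $\det\mathbf A(\mathbf x)=0$. Over $\mathbb R$ this follows from the sign change used in Lemma 3.1. Over $\mathbb C$ it holds because a binary form of degree $n\ge1$ has a nontrivial zero.

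We can therefore choose an orthonormal basis $\mathbf x_1,\dots,\mathbf x_l$, one vector at a time, so that $\mathbf A(\mathbf x_i)$ is singular for all $i<l$. Indeed, for such $i$ the orthogonal complement of $\mathbf x_1,\dots,\mathbf x_{i-1}$ has dimension at least two. For each $i$ choose an orthonormal basis $\mathbf y_{i1},\dots,\mathbf y_{in}$ of $\mathbb F^n$, with $\mathbf y_{i1}\in\ker\mathbf A(\mathbf x_i)$ if $i<l$. Expansion in the orthonormal basis $\{\overline{\mathbf x}_i\otimes\overline{\mathbf y}_{ij}\otimes\mathbf e_k\}$ gives

$$
\underline A=\sum_{i=1}^l\sum_{j=1}^n\overline{\mathbf x}_i\otimes\overline{\mathbf y}_{ij}\otimes\mathbf A(\mathbf x_i)\mathbf y_{ij}.
$$

These $ln$ terms are pairwise orthogonal, and at least $l-1$ of them vanish. By (2.2), each has Frobenius norm at most $\sigma(\underline A)$. Both assertions follow. $\square$

**Remark 4.2.** For $\mathbb F=\mathbb C$ and $l=n=2$, Theorem 4.1 gives the bound $1/\sqrt3$ of [4, Theorem 4.2], without the canonical forms used there. This bound is not sharp, since the exact value is $2/3$ [2].

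**Remark 4.3.** For $\mathbb F=\mathbb R$ and $l=n=3$, Theorem 4.1 gives orthogonal rank at most $7$ and ratio at least $1/\sqrt7$. This lower bound is sharp. It was conjectured in [5] and first proved in [1, Theorem 1.5 and Corollary 1.6], using the block triangularization of [4].

## 5 Conclusions

For $n_1\le n_2$, the squared Frobenius norm of a real $2\times n_1\times n_2$ tensor is a sum of $2n_1$ terms, each bounded by the squared spectral norm. When the slices are square of odd size, a suitable choice of bases makes one term vanish. A submatrix of a block rotation shows that no further saving is possible in any of these formats. This proves the theorem of Kong and Meng wherever it is valid and gives the correct value in the remaining cases. For real $l\times n\times n$ spaces with $n$ odd, and for all complex ones, the same argument gives a lower bound, which need not be sharp.

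## References

Statement numbers in [1], [6] and [8] refer to the arXiv versions.

[1] A. Agrachev, K. Kozhasov and A. Uschmajew, Chebyshev polynomials and best rank-one approximation ratio, *SIAM J. Matrix Anal. Appl.* 41 (2020) 308–331; arXiv:1904.00488.

[2] F. Cobos, T. Kühn and J. Peetre, Extreme points of the complex binary trilinear ball, *Studia Math.* 138 (2000) 81–92.

[3] T.G. Kolda, Orthogonal tensor decompositions, *SIAM J. Matrix Anal. Appl.* 23 (2001) 243–255.

[4] X. Kong and D. Meng, The bounds for the best rank-1 approximation ratio of a finite dimensional tensor space, *Pac. J. Optim.* 11 (2015), no. 2.

[5] T. Kühn and J. Peetre, Embedding constants of trilinear Schatten–von Neumann classes, *Proc. Estonian Acad. Sci. Phys. Math.* 55 (2006) 174–181.

[6] Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew, On orthogonal tensors and best rank-one approximation ratio, *SIAM J. Matrix Anal. Appl.* 39 (2018) 400–425; arXiv:1707.02569.

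[7] L. Qi, The best rank-one approximation ratio of a tensor space, *SIAM J. Matrix Anal. Appl.* 32 (2011) 430–442.

[8] T. Sumi, M. Miyazaki and T. Sakata, About the maximal rank of 3-tensors over the real and the complex number field, *Ann. Inst. Statist. Math.* 62 (2010) 807–822; arXiv:0806.4048.
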